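# One Outlier Can Empty the BIC-Tuned τ-Lasso in High-Dimensional Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed penalty, the τ-Lasso stays bounded when almost half of the observations are outliers. In two-stage distributed inference, each node instead chooses the penalty by a robust Bayesian information criterion that charges $C$ for every nonzero coefficient. We study how much robustness survives this choice. We consider global minimizers at a node with $b$ observations, $p$ independent standard Gaussian predictors, Gaussian noise and a fixed sparse signal of any strength. Outliers may depend on the data and have arbitrary leverage, and the results hold with probability tending to one.

If $p\ge b^3$ and $\log p\ll C\ll b$, one outlier can make the tuned estimate exactly zero, even when every penalty above a constant multiple of $\sqrt{\log p/b}$ is searched. Without the outlier, the estimate is consistent. For a fixed grid on which only the largest penalty removes the signal, and $p\to\infty$ with $p=o(b)$, we find a sharp threshold for $pC/b$. Below it, removing all relevant variables takes a positive fraction of the observations. Above it, a bounded number suffices, and we determine that number exactly outside boundary cases. Pruning the candidate estimates restores resistance to a small positive fraction of outliers, provided that a suitable small penalty is among the candidates.

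## I. Introduction

Large data sets are often stored on many nodes, contain many predictors and are too large to inspect for outliers. Mozafari-Majd and Koivunen [1] proposed a two-stage procedure for this setting. In the first stage, each node computes the τ-Lasso [2], [3], tunes its penalty by a robust Bayesian information criterion (RBIC), and votes for the selected variables. In the second stage, confidence intervals are constructed for the variables that win the vote. A variable lost in the first stage cannot be recovered.

Earlier work on such a selection stage falls into three groups. The first establishes breakdown points at a given penalty. It covers sparse least trimmed squares [4], the MM-Lasso [5], penalized S-estimators [6] and the adaptive τ-Lasso [7]. Theorem 1 of [1] belongs to this group and gives the τ-Lasso a breakdown point close to one half in every dimension. These results say that the estimate remains bounded, which does not exclude the estimate zero.

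The second group concerns tuning without outliers. The number of nonzero coefficients estimates the degrees of freedom of the Lasso [8], and information criteria built on this count can select consistently [9]. The robust criteria in [1], [4] replace the residual variance by a robust scale and keep the count.

The third group is closest to our work. Kepplinger [10] observed that good leverage points in irrelevant predictors can bring those predictors into a robust Lasso fit, and [7] illustrates this for the τ-Lasso. Werner [11] introduced the variable selection breakdown point, the contamination needed for no relevant variable to be selected. To our knowledge, it has not been determined for a high-breakdown Lasso with a data-driven penalty.

This paper asks how far the guarantee in [1] extends to the tuned estimator. We show that one observation can cause many tiny false positives at many penalties simultaneously. They barely change the fit, but RBIC charges for each of them and retreats to the empty model. The contributions are as follows. All concern global minimizers, and all but the first assume the Gaussian model of Section II.

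- Under sparse curvature and strict dual feasibility conditions, a finite-sample construction lets one outlier force many false positives at every point of a finite grid (Theorem 1).
- For $p\ge b^3$ and $\log p\ll C\ll b$, one outlier empties the tuned model even if all penalties above a multiple of $\sqrt{\log p/b}$ are searched (Theorem 2). For a fixed number of nodes, this gives the exact number of outliers that empties the fused model.
- On a fixed grid where only the largest penalty removes the signal, and for $p=o(b)$, each outlier buys $p+o(p)$ false positives in total, as long as there are fewer outliers than grid points (Theorem 3). This yields a sharp threshold in $pC/b$ and, above it, the exact selection breakdown number outside boundary cases (Theorem 4).
- A pruned version of RBIC retains every relevant variable under a small positive fraction of contamination, if a suitable small penalty is searched (Theorem 5).

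Section II describes the model and the selection stage. Section III treats a single outlier. Section IV gives the exact breakdown number and the remedy, and Section V concludes. The proofs are in the appendices.

## II. Overview

### A. Data Model

A node holds $b$ observations
$$y=X\beta_0+v, \tag{1}$$
where the entries of $X\in\mathbb R^{b\times p}$ and $v\in\mathbb R^b$ are independent standard normal. The support $S$ of $\beta_0$ has size $k\ge1$, and the nonzero entries of $\beta_0$ are arbitrary but fixed. We let $b,p\to\infty$ with
$$\omega=\sqrt{\log p/b}\to0 .$$
A *false positive* is a nonzero coefficient outside $S$. We write w.h.p. for "with probability tending to one".

### B. The Selection Stage

Let $\rho_i(t)=1-(1-t^2/c_i^2)_+^3$ and $\psi_i=\rho_i'$, where $c_0\le c_1$. For a standard normal $Z$, let $\delta=\mathbb E\rho_0(Z)\le1/2$. The M-scale and the squared τ-scale of $r\in\mathbb R^b$ are
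$$\sigma(r)=\inf\Big\{\sigma>0:\frac1b\sum_l\rho_0\Big(\frac{r_l}\sigma\Big)\le\delta\Big\},\qquad T(r)=\frac{\sigma(r)^2}{b\,\mathbb E\rho_1(Z)}\sum_l\rho_1\Big(\frac{r_l}{\sigma(r)}\Big),$$
with $T(r)=0$ if $\sigma(r)=0$. The factor $\mathbb E\rho_1(Z)$ only rescales the penalty of [1]. The choice $c_1=c_0$ gives the S-Lasso.

A *τ-Lasso estimate* at $\lambda>0$ is a global minimizer of
$$T(y-X\beta)+\lambda\|\beta\|_1 .$$
Among the estimates at penalties in a set $\Lambda$, the *tuned estimate* minimizes
$$\mathrm{RBIC}(\beta)=b\log\sigma^2(y-X\beta)+C\|\beta\|_0 .$$
In [1], $C=\log b$ in low dimensions and $C=\log\log b\,\log p$ in high dimensions. A variable enters the fused model if at least $Ks$ of the $s$ nodes select it.

### C. Contamination and Assumptions

As in finite-sample breakdown theory, an adversary sees the data at the node and replaces some observations by arbitrary ones. Following [11], the *selection breakdown number* $m^*$ is the least number of replacements that can make the tuned estimate vanish on $S$. Our results hold however ties are resolved. We do not include the intercept, standardization or optional screening used in the simulations of [1].

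The grid in [1] has 70 points and starts at the smallest penalty giving the zero estimate. One leverage point can make that starting value arbitrarily large (see the remark after Lemma 1). A longer or fixed grid cures that weakness, and our results do not use it.

## III. The Effect of a Single Outlier

### A. Finite Grids

An observation with predictors $Ma$ and response $M\eta$, for very large $M$, offers a reward of order $1/b$ for fitting the equation $a^T\beta=\eta$. For small $\eta$, the estimator collects the reward using the coordinates that cost least per unit of $a_j$. If many coordinates tie, the curvature of the loss makes it use many of them. We choose $a$ so that a different group ties at each penalty.

In this subsection the data and the set $S$ are arbitrary. Let $\ell(\beta)$ be the loss $T(y-X\beta)$ after the last observation has been set to zero. Put $f_\lambda=\ell+\lambda\|\cdot\|_1$, and let $\beta^\lambda$ minimize $f_\lambda$ among vectors supported on $S$. We use two conditions of the kind normally used to prove support recovery [12].

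**(C1)** For every $I\supseteq S$ with $|I\setminus S|\le d$, the restriction of $\ell$ to $\mathbb R^I$ is twice continuously differentiable, is at least $\ell_->0$, and has Hessian eigenvalues in $[\kappa_-,\kappa_+]\subset(0,\infty)$.

**(C2)** $|\partial_j\ell(\beta^\lambda)|\le\theta\lambda$ for all $j\notin S$, where $\theta<1$.

Write $\alpha=(1-\theta)/(1+\theta)$.

**Theorem 1.** *Suppose that $b\delta>1$, that (C1) holds, and that (C2) holds at $\lambda_1,\dots,\lambda_G$. Let $n_1,\dots,n_G\in\{1,\dots,d\}$ have sum at most $p-k$. Then the last observation can be replaced so that, for every $g$, each τ-Lasso estimate at $\lambda_g$ has at least $\alpha^2(\kappa_-/\kappa_+)\,n_g$ false positives.*

*Proof:* See Appendix A.

### B. The Whole Path

With enough predictors, refining the grid offers no protection.

**Theorem 2.** *Assume model (1) with $p\ge b^3$, $C/\log p\to\infty$ and $C/b\to0$. There is a constant $c_*$, depending only on $c_0,c_1$, such that the following hold.*

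*(a) Without outliers, the estimate tuned over $\Lambda=[c_*\omega,\infty)$ satisfies $\|\hat\beta-\beta_0\|_2\to0$ in probability.*

*(b) Let $N\ge1$ be integers with $N\log p=o(b)$. W.h.p. one observation can be replaced so that, simultaneously for all $\lambda\ge c_*\omega$, every τ-Lasso estimate is either zero or has more than $N$ false positives. The estimate is zero for all $\lambda$ above a constant.*

*(c) W.h.p. one observation can be replaced so that the tuned estimate is zero for every $\Lambda\subseteq[c_*\omega,\infty)$ that contains a penalty giving the zero estimate. The set $\Lambda$ may depend on the data.*

*In particular, $m^*=1$ w.h.p. for $\Lambda=[c_*\omega,\infty)$.*

*Proof:* See Appendix C.

The error in (c) is $\|\beta_0\|_2$, which can be any fixed number. The estimate is nevertheless bounded, so Theorem 1 of [1] is not contradicted.

**Corollary 1.** *Suppose that a fixed number $s$ of nodes satisfy the assumptions of Theorem 2, with $\Lambda=[c_*\omega,\infty)$ and $0<K\le1$. W.h.p., replacing $s-\lceil Ks\rceil+1$ observations can make the fused model empty, whereas any smaller number leaves all relevant variables in it.*

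*Proof:* Apply (c) at that many nodes. No variable then has $Ks$ votes. With fewer replacements, at least $\lceil Ks\rceil$ nodes are untouched, and by (a) each of them selects all of $S$. ∎

## IV. The Exact Breakdown Number and a Remedy

### A. The False Positives That $m$ Outliers Can Cause

Fix a grid of $G\ge2$ penalties with
$$\lambda_1>2\|\beta_0\|_\infty>\lambda_2>\dots>\lambda_G>0 . \tag{2}$$
Without outliers, the estimate at $\lambda_g$ converges to $\beta_0$ soft-thresholded at $\lambda_g/2$. Thus only $\lambda_1$ removes the whole signal. Let $\hat\beta^g$ denote any estimate at $\lambda_g$ after contamination.

**Theorem 3.** *Assume (1), (2) and $p=o(b)$, and fix $m$.*

*(a) Uniformly over all replacements of $m$ observations,*
$$\sum_{g=1}^G\|\hat\beta^g\|_0\le(m+o_P(1))\,p .$$

*(b) Let $t\in(0,1)^G$ have sum $m$. Then $m$ observations can be replaced, by observations whose predictors vanish on $S$, so that $\|\hat\beta^g\|_0=(t_g+o_P(1))\,p$ for every $g$.*

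*Proof:* See Appendix D.

### B. The Selection Breakdown Number

The gain in fit at $\lambda_g$ over the empty model is measured by
$$\Gamma_g=\log\frac{1+\|\beta_0\|_2^2}{1+\sum_j\min(\beta_{0j}^2,\lambda_g^2/4)} .$$
We have $0=\Gamma_1<\dots<\Gamma_G$. Put $\Gamma=\sum_g\Gamma_g$.

**Theorem 4.** *Assume (1), $p=o(b)$ and $pC/b\to\varkappa\in[0,\infty)$, and tune over the grid (2).*

*(a) If $\varkappa<\Gamma_G$, there is $\varepsilon>0$ such that $m^*\ge\varepsilon b$ w.h.p.*

*(b) If $\varkappa>\Gamma_G$ and $\Gamma/\varkappa$ is not an integer, then w.h.p.*
$$m^*=\lceil\Gamma/\varkappa\rceil .$$

*Proof:* See Appendix E.

For $C=\log b$, robustness is therefore lost at $p\approx\Gamma_G\,b/\log b$, before $p$ reaches $b$. For example, take one coefficient equal to 1 and the grid $(3,\,1.5,\,1,\,0.5)$. Theorem 4 gives the following values.

| Limit of $pC/b$ | $m^*$ |
|---|---|
| below 0.632 | of order $b$ |
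| 0.633 to 0.674 | 3 |
| 0.675 to 1.349 | 2 |
| above 1.350 | 1 |

### C. Pruned RBIC

The attacks work because RBIC must accept or refuse each estimate whole. For every $\lambda\in\Lambda$ and $0\le d\le N$, keep only the $d$ largest coefficients, in absolute value, of the estimate at $\lambda$. The *pruned estimate* minimizes RBIC over these vectors. It requires no further τ-Lasso fits.

**Theorem 5.** *Assume (1), $C=o(b)$, $N\ge k$ and $N\log p=o(b)$. Suppose that $\Lambda$ contains a deterministic $\lambda_*$ with $\lambda_*\to0$ and $\lambda_*/\omega\to\infty$. There are $\varepsilon_1,L>0$, depending only on $c_0,c_1$, such that for each fixed $\varepsilon\in(0,\varepsilon_1]$, w.h.p. the pruned estimate satisfies*
$$\|\hat\beta-\beta_0\|_2^2\le L\varepsilon$$
*under every replacement of at most $\varepsilon b$ observations. It then retains all relevant variables if $L\varepsilon<\min_{j\in S}\beta_{0j}^2$.*

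*Proof:* See Appendix E.

## V. Conclusion

The high breakdown point of the τ-Lasso does not carry over to the model selected by RBIC. In the Gaussian model with the fixed grid (2) and $p=o(b)$, a positive selection breakdown point survives up to an explicit dimension and no further. For $p\ge b^3$ and $\log p\ll C\ll b$, one outlier defeats a search over all penalties above $c_*\omega$.

Our outliers have extreme leverage and are fitted precisely to the data, so the results describe worst cases. We have not studied local minimizers, cross-validation or adaptive penalties. We also do not claim that the exponent in $p\ge b^3$ is optimal.

## Appendix A: Proof of Theorem 1

Say that $\beta$ *rejects* an observation if its absolute residual is at least $c_1$ times the M-scale. A tilde on $\ell$ or $\sigma$ denotes the loss or M-scale after contamination.

**Lemma 1.** *Let $m<b\delta$, and let $\ell$ be the loss with the last $m$ observations set to zero. Replace these by predictors $MA$ and responses $M\eta$, where $A\in\mathbb R^{m\times p}$ and $\eta\in\mathbb R^m$.*

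*(i) $\tilde\ell(\beta)\ge\ell(\beta)$, with equality if $A\beta=\eta$.*

*(ii) If $\beta$ rejects one of the new observations, then $\tilde\ell(\beta)\ge(1+1/b)\ell(\beta)$.*

*(iii) Given $\lambda_->0$, there is $B$, independent of $M$, such that every estimate at $\lambda\ge\lambda_-$ that rejects none of them has $\|A\beta-\eta\|_\infty\le B/M$.*

*Proof:* The M-scale is nondecreasing in each $|r_l|$. Since $2\rho_1(t)\ge t\psi_1(t)$, the function $\sigma^2\rho_1(r/\sigma)$ is nondecreasing in $\sigma$ and in $|r|$. This proves (i).

A rejected observation contributes a further $\tilde\sigma^2/(b\,\mathbb E\rho_1(Z))$. This is at least $\ell(\beta)/b$ because $\rho_1\le1$, which proves (ii).

Since $m<b\delta$, the M-scale is at most a constant times the largest absolute residual of the retained observations. Hence $\lambda\|\beta\|_1\le\tilde\ell(0)$ bounds all estimates, and then their M-scales, independently of $M$. This proves (iii). ∎

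Define the *price* of a variable $j\notin S$ as
$$\pi_j(\lambda)=\lambda+\partial_j\ell(\beta^\lambda).$$
The next lemma uses the duality that also produces power diagrams with prescribed cell sizes [13].

**Lemma 2.** *Let (C2) hold at $\lambda_1,\dots,\lambda_G$, and let positive integers $n_g$ have sum at most $p-k$. There are disjoint sets $J_g\subseteq S^c$ of sizes $n_g$, numbers $\mu_g\in[(1-\theta)\lambda_g,(1+\theta)\lambda_g]$, and a vector $a$ with entries in $[\alpha,1]$ on $\bigcup_gJ_g$ and zero elsewhere, such that*
$$\mu_ga_j\le\pi_j(\lambda_g)\quad(j\notin S),\qquad\text{with equality for }j\in J_g .$$

*Proof:* Choose any $\sum_gn_g$ variables outside $S$. Assign $n_g$ of them to each $g$ so as to minimize the total of the costs $\log\pi_j(\lambda_g)$. The transportation polytope has integral vertices, so linear programming duality applies. It gives potentials $\log a_j$ and $\log\mu_g$ satisfying the displayed relations.

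Rescale so that $\max_ja_j=1$. The inequality at a maximizing $j$ gives $\mu_g\le(1+\theta)\lambda_g$. The equality on $J_g$ then gives $a_j\ge\alpha$ and $\mu_g\ge(1-\theta)\lambda_g$. ∎

**Lemma 3.** *In the setting of Lemma 2, assume (C1). Let (C2) hold at $\lambda$, and suppose that $|\pi_j(\lambda)-\pi_j(\lambda_g)|\le\alpha\epsilon$ for all $j\notin S$, where $0\le\epsilon\le\mu_g$. Put $f^*=f_\lambda(\beta^\lambda)$. For every $\eta>0$,*
$$\min_{a^T\beta=\eta}f_\lambda(\beta)\le f^*+(\mu_g+\epsilon)\eta+\frac{\kappa_+\eta^2}{2\alpha^2n_g}. \tag{3}$$
*If $\beta$ has at most $N\le d$ false positives, then $f_\lambda(\beta)\ge f^*$. If also $a^T\beta\ge\eta'>0$, then $N\ge1$ and*
$$f_\lambda(\beta)\ge f^*+(\mu_g-\epsilon)\eta'+\frac{\kappa_-\eta'^2}{2N}. \tag{4}$$

*Proof:* For (3), add $\eta\,a_{J_g}/\|a_{J_g}\|_2^2$ to $\beta^\lambda$. Apply Taylor's theorem, using $\pi_j(\lambda)\le(\mu_g+\epsilon)a_j$ on $J_g$ and $\|a_{J_g}\|_2^2\ge\alpha^2n_g$.

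For the lower bounds, (C1) and the optimality of $\beta^\lambda$ on $S$ give
$$f_\lambda(\beta)-f^*\ge\sum_{j\notin S}\big(\lambda|\beta_j|+\partial_j\ell(\beta^\lambda)\beta_j\big)+\frac{\kappa_-}2\|\beta_{S^c}\|_2^2 .$$
Each summand is nonnegative by (C2), and it equals $\pi_j(\lambda)\beta_j$ when $\beta_j>0$. It is therefore at least $(\mu_g-\epsilon)a_j\beta_j$. Finally, $(a^T\beta)^2\le N\|\beta_{S^c}\|_2^2$. ∎

*Proof of Theorem 1:* Take $a$ from Lemma 2, use predictors $Ma$ and response $M\eta$, and apply Lemma 3 with $\epsilon=0$. Choose $\eta$ so small that the right side of (3) is below $f^*+\ell_-/b$ for every $g$. By Lemma 1(i), the right side of (3) bounds the contaminated minimum.

Suppose that an estimate at $\lambda_g$ has $N<\alpha^2\kappa_-n_g/\kappa_+$ false positives. It cannot reject the outlier, since its objective value would then be at least $f^*+\ell_-/b$. Hence (4) holds with $\eta'=\eta-B/M$. For large $M$ this contradicts (3). There are finitely many pairs $(g,N)$, so one $M$ serves for all of them. ∎

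## Appendix B: The Loss Under the Gaussian Model

We use standard concentration and contraction inequalities [14]. In this appendix, $L$ denotes constants depending only on $c_0,c_1$. Put
$$\varsigma(\beta)^2=1+\|\beta-\beta_0\|_2^2,\qquad w(\beta)=(1,\beta_0-\beta)/\varsigma(\beta),\qquad\mathbf Z=[v\ X].$$
The residual vector is $\varsigma\mathbf Zw$, and $w$ is a unit vector.

### A. Stability of the Scales

Identify a vector with its empirical law. Let $\operatorname{dist}(P,Q)$ be the supremum of $|(P-Q)\phi(\cdot/\sigma)|$ over $\sigma\in[1/2,2]$ and $\phi\in\{\rho_0,\rho_1,t\psi_0,t\psi_1\}$. These functions are bounded and Lipschitz. Changing $m$ entries therefore moves a vector by at most $Lm/b$, and $\operatorname{dist}(r,r')\le L\|r-r'\|_2/\sqrt b$.

Within a fixed small distance of the standard normal law $\mathcal N$, the function $\sigma\mapsto P\rho_0(\cdot/\sigma)$ crosses $\delta$ in $[1/2,2]$ and has derivative bounded away from zero there. Consequently $\sigma$, $T$ and
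$$W=\frac{P[(2\rho_1-t\psi_1)(\cdot/\sigma)]}{P[(t\psi_0)(\cdot/\sigma)]}$$
are Lipschitz for $\operatorname{dist}$ in this neighborhood, and $\sigma=T=1$ at $\mathcal N$. By the implicit function theorem, $T$ is twice continuously differentiable there, with $\nabla T=\Psi/b$ and
$$\Psi_l=\sigma\,(W\psi_0+\psi_1)(r_l/\sigma)/\mathbb E\rho_1(Z).$$
In particular,
$$|\Psi_l|\le L,\qquad|\Psi_l(r)-\Psi_l(r')|\le L\big(|r_l-r_l'|+\operatorname{dist}(r,r')\big). \tag{5}$$
We apply these facts to residuals divided by $\varsigma$, using homogeneity.

For deterministic $R$, symmetrization, contraction and the bounded differences inequality give
$$\sup\{\operatorname{dist}(\mathbf Zw,\mathcal N):\|w\|_2=1,\ \|w\|_1\le R\}\le LR\omega+o_P(1).$$
Suppose that $m/b+R\omega$ is below a small constant. Then, uniformly over replacements of $m$ observations and over $\|w(\beta)\|_1\le R$,
$$\Big|\frac{\tilde\sigma^2}{\varsigma^2}-1\Big|+\Big|\frac{\tilde\ell}{\varsigma^2}-1\Big|\le L\Big(\frac mb+R\omega\Big)+o_P(1). \tag{6}$$
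Moreover, w.h.p. the replacement changes the loss at each such $\beta$ by at most
$$L\varsigma^2m/b. \tag{7}$$

### B. Curvature

The next lemma is a uniform convergence statement in the spirit of [15]. Homogeneity makes it hold without any bound on $\beta$.

**Lemma 4.** *Let $d\log(ep/d)=o(b)$, where $1\le d\le p-k$. Let $\ell$ be the loss with a fixed number, possibly zero, of the last observations set to zero. Uniformly over $\beta$ and unit vectors $u$, each with at most $d$ nonzero entries outside $S$,*
$$\ell=\varsigma^2(1+o_P(1)),\qquad u^T\nabla\ell=2u^T(\beta-\beta_0)+\varsigma\,o_P(1),\qquad u^T\nabla^2\ell\,u=2+o_P(1).$$

*Proof:* For two such sparse unit vectors $w,w'\in\mathbb R^{p+1}$, consider the quadratic Wasserstein distance between the empirical law of the rows of $\mathbf Z[w\ w']$ and their Gaussian law. Its mean tends to zero uniformly in $w,w'$, also after a fixed number of rows are set to zero. It is a $\sqrt{2/b}$-Lipschitz function of $\mathbf Z$.

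For any fixed mesh, the sparse unit vectors have a net of size $e^{o(b)}$, constructed support by support. W.h.p. $\|\mathbf Zw\|_2\le2\sqrt b$ for all of them. Gaussian concentration and approximation by the net show that the distance tends to zero uniformly.

Now consider $b^{-1}\sum_l\rho_i([\mathbf Z(w+tw')]_l/\sigma)$ as a function of $(t,\sigma)$. At $t=0$, its derivatives of order at most two are averages of continuous functions of at most quadratic growth. They therefore converge to their expectations, uniformly in $w,w'$ and $\sigma\in[1/2,2]$.

By implicit differentiation, $T(\mathbf Z(w+tw'))$ and its first two derivatives at $t=0$ are continuous functions of these quantities, with denominators bounded away from zero. Their population counterparts are those of $\|w+tw'\|_2^2$. Homogeneity completes the proof. ∎

Finally, suppose that $\beta$ is supported on $S$ and determined by $(v,X_S)$. Then so is its score vector $\Psi$. By (5), conditionally on $(v,X_S)$ and w.h.p.,
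$$\partial_j\ell(\beta),\ j\notin S,\ \text{are i.i.d. centered normal with variance at most }L\varsigma^2/b. \tag{8}$$

## Appendix C: Proof of Theorem 2

### A. Part (b)

Put $d=54N$. By Lemma 4, (C1) holds w.h.p. with $\kappa_-=1$, $\kappa_+=3$ and $\ell_-=1/2$.

*Constants.* Let $\ell_\infty$ be the loss when the last residual is infinite. For every replacement of the last observation, $\tilde\ell\le\ell_\infty$, with equality when that observation is rejected. By (6), all estimates at $\lambda\ge1$ lie in a fixed $\ell_1$-ball. W.h.p. all columns of $X$ have norm at most $2\sqrt b$. By (5) and (7), there is then a constant $L_1\ge1$ such that, on this ball,
$$\|\nabla\ell_\infty\|_\infty\le L_1,\qquad\ell_\infty-\ell\le L_1/b. \tag{9}$$
Set
$$\eta=\frac1{5L_1b},\qquad\epsilon=\frac\eta{10N},\qquad\lambda_+=L_1+10L_1^2 .$$

*Prices.* Strong convexity gives $\|\beta^\lambda-\beta^{\lambda'}\|_2\le\sqrt k\,|\lambda-\lambda'|$. Hence each $\pi_j$ is $(1+3\sqrt k)$-Lipschitz. Also $\ell(\beta^\lambda)\le\ell(\beta_0)+\lambda\|\beta_0\|_1$. Apply (8) with a union bound over $j$ and over a mesh of width $1/b$. W.h.p.,
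$$|\partial_j\ell(\beta^\lambda)|\le L\omega(1+\lambda\|\beta_0\|_1)\qquad(j\notin S,\ \lambda\le\lambda_+),$$
where $L$ depends only on $c_0,c_1$. If $c_*\ge4L$, then (C2) holds with $\theta=1/2$ and $\alpha=1/3$ throughout $[c_*\omega,\lambda_+]$.

*The outlier.* Cover this interval by a grid that starts at $c_*\omega$ and has spacing $\epsilon/(3+9\sqrt k)$. It has $O(bN)$ points. Lemma 2 with all $n_g=d$ needs $O(bN^2)=o(b^3)$ variables, so it applies. Use predictors $Ma$ and response $M\eta$, with $M$ large.

For $\lambda\in[c_*\omega,\lambda_+]$, let $\lambda_g$ be the nearest grid point not exceeding $\lambda$. Lemma 3 applies, and the contaminated minimum is at most
$$f^*+(\mu_g+\epsilon)\eta+\eta^2/(4N). \tag{10}$$
Let $\beta$ be an estimate at $\lambda\ge c_*\omega$. There are four cases.

1. *The outlier is rejected and $\lambda>L_1$.* By (9), the objective is at least $\ell_\infty(0)+(\lambda-L_1)\|\beta\|_1$. Hence $\beta=0$.

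2. *The outlier is not rejected and $\lambda>\lambda_+$.* By Lemma 1(iii), $\|\beta\|_1\ge a^T\beta\ge\eta/2$. By (9), the objective is at least $\ell_\infty(0)-L_1/b+(\lambda-L_1)\eta/2>\ell_\infty(0)$. This is impossible.

3. *The outlier is rejected and $\lambda\le L_1$.* With at most $N$ false positives, the objective would be at least $f^*+1/(2b)$. But (10) is at most $f^*+2L_1\eta=f^*+2/(5b)$.

4. *The outlier is not rejected and $\lambda\le\lambda_+$.* With at most $N$ false positives, (4) would apply with $\eta'=\eta-B/M$. As $M\to\infty$, its right side minus (10) tends, uniformly in $\lambda$, to $\eta^2/(4N)-2\epsilon\eta>0$. This is a contradiction.

Thus $\beta$ is zero or has more than $N$ false positives, and it is zero when $\lambda>\lambda_+$. ∎

### B. Part (c)

With at most one replacement, every estimate satisfies $\lambda\|\beta\|_1\le\tilde\ell(\beta_0)+\lambda\|\beta_0\|_1$. For $\lambda\ge c_*\omega$, this gives $\omega\|w(\beta)\|_1\le2/c_*$ w.h.p. If $c_*$ is large enough, (6) yields
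$$\tilde\sigma\ge1/2\quad\text{for all estimates at }\lambda\ge c_*\omega. \tag{11}$$

Apply (b) with $N=\lceil b/\sqrt{C\log p}\,\rceil$. Every nonzero estimate has RBIC at least $NC-b\log4$, and $NC/b\to\infty$. By (6), the zero estimate has RBIC $O(b)$, so it is selected. ∎

### C. Part (a)

Here $\ell$ is the loss of the unmodified data. Fix $\lambda>0$, and let $\beta^*$ be $\beta_0$ soft-thresholded at $\lambda/2$. This is the minimizer of $\varsigma^2+\lambda\|\cdot\|_1$. Estimates $\beta$ at $\lambda$ lie in a fixed $\ell_1$-ball, so (6) gives $\|\beta-\beta^*\|_2\to0$.

The largest absolute entry of $X^TX/b-I$ tends to zero, and hence $\|X(\beta-\beta^*)\|_2=o_P(\sqrt b)$. By (5) and (8), $\max_{j\notin S}|\partial_j\ell(\beta)|\to0$. The optimality conditions then show that $\beta$ has no false positives w.h.p.

The tuned estimate therefore satisfies
$$\mathrm{RBIC}(\hat\beta)/b\le\log(1+k\lambda^2/4)+o_P(1).$$
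By (11), it has $O(b/C)$ nonzero coefficients, so $\omega\|w(\hat\beta)\|_1\to0$. Now (6) gives $\|\hat\beta-\beta_0\|_2^2\le k\lambda^2/4+o_P(1)$. Since $\lambda$ was arbitrary, (a) follows. ∎

## Appendix D: Proof of Theorem 3

Constants may now depend on $\beta_0$, the grid and $m$. By Lemma 4 with $d=p-k$, w.h.p. $\ell\ge1/2$ and $\nabla^2\ell\succeq I$ on all of $\mathbb R^p$. The restricted minimizer $\beta^g=\beta^{\lambda_g}$ converges to $\beta_0$ soft-thresholded at $\lambda_g/2$. By (8) and convexity, it is the global minimizer of $f_{\lambda_g}$.

For $j\notin S$, define $\zeta_j\in\mathbb R^G$ by
$$\zeta_{jg}=\sqrt b\,\partial_j\ell(\beta^g)/\lambda_g .$$
Given $(v,X_S)$, these vectors are i.i.d. centered normal. Up to positive diagonal factors, their covariance converges to the Gram matrix of the functions $z\mapsto\psi(w_g^Tz)$ under the standard normal law on $\mathbb R^{k+1}$. Here $\psi=W(\mathcal N)\psi_0+\psi_1$ and $w_g=\lim w(\beta^g)$.

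This matrix is nonsingular. By (2), no two $w_g$ are parallel. For each $g$, move $z$ to infinity in a direction orthogonal to $w_g$ but to no other $w_h$. Since $\psi$ has compact support, all the functions except the $g$th eventually vanish, while the $g$th is unchanged. They are thus linearly independent.

### A. The Upper Bound

Let $\ell$ be the loss of the unmodified data. All estimates lie in a fixed $\ell_1$-ball. By (7) and strong convexity,
$$\|\hat\beta^g-\beta^g\|_2^2\le Lm/b. \tag{12}$$
This holds, with $L$ independent of $m$, whenever $m/b$ is below a small constant.

Now fix $m<G$, since the claim is trivial otherwise. As $\|X\|\le2\sqrt b$ w.h.p., the retained residuals change by $O(1)$ in Euclidean norm. By (5), so do their scores, and each removed score is $O(1)$. Consequently,
$$\partial_j\tilde\ell(\hat\beta^g)=\partial_j\ell(\beta^g)+E_{jg}+\sum_{i=1}^m\mu_{gi}\tilde x_{ij},\qquad\sum_{j,g}E_{jg}^2\le L/b. \tag{13}$$
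Here $\tilde x_i$ are the predictors of the outliers, and the multipliers $\mu_{gi}$ do not depend on $j$.

For each set $I$ of $m+1$ grid indices, choose a unit vector $u_I\in\mathbb R^I$ orthogonal to the $m$ vectors $(\mu_{gi}/\lambda_g)_{g\in I}$. If $j$ is a false positive at every $g\in I$, the left side of (13) equals $\pm\lambda_g$ there. Divide by $\lambda_g$ and take the inner product with $u_I$. The outlier terms cancel.

Fix $\epsilon>0$. Apart from at most $L/\epsilon^2$ indices, every $j$ that is a false positive more than $m$ times therefore has $\zeta_j$ in one of at most $3^G$ slabs of width $\epsilon$. There is one slab for each set $I$ and sign pattern.

Slabs form a Vapnik–Chervonenkis class, and the limiting covariance is nonsingular. Uniformly over all slabs of width $\epsilon$, the fraction of the $\zeta_j$ in the slab is thus at most $L\epsilon+o_P(1)$. Since $\epsilon$ is arbitrary, only $o_P(p)$ variables are selected more than $m$ times. This proves (a). ∎

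### B. A Selection Lemma

To attain the bound, almost every variable must be used at $m$ grid points. Let $1\le m<G$ and $\nu_g=(1,g,\dots,g^{m-1})^T$. Any $m$ of these vectors are linearly independent.

Let $\zeta$ have a positive density on $\mathbb R^G$, and let $V$ be independent and uniform on $[1,2]^G$. For offsets $\chi\in[1,\infty)^G$, put $h=\zeta+\chi$ and $\xi_g=V_g/\chi_g$. Consider the linear program
$$\min\ h^Tz\quad\text{subject to}\quad z\ge0,\quad\sum_gz_g\nu_g=\sum_g\xi_g\nu_g. \tag{14}$$
Its feasible set is nonempty and compact. Almost surely, every feasible $z$ has at least $m$ positive entries, and no $u\in\mathbb R^m$ satisfies $\nu_g^Tu=h_g$ for $m+1$ indices. By complementary slackness, the solution is unique, its support $I$ has size $m$, and the dual solution $u$ satisfies
$$\nu_g^Tu\le h_g,\qquad\text{with equality exactly for }g\in I. \tag{15}$$
Almost surely, $I$ is locally constant in $(h,\xi)$.

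**Lemma 5.** *For every $t\in(0,1)^G$ with sum $m$, there is $\chi$ such that $\mathbb P(g\in I)=t_g$ for all $g$.*

*Proof:* For $q\in\mathbb R^G$ with sum zero, take $\chi_g=\exp(\max_iq_i-q_g)$ and put $F_g(q)=\mathbb P(g\in I)$. The map $F$ is continuous, and its entries sum to $m$.

Let $U$ be a nonempty proper set of indices on which $q$ exceeds all its other entries by at least $D$. We claim that, on the event $\|\zeta\|_\infty\le R$,
$$|I\cap U|=\min(m,|U|) \tag{16}$$
once $D$ is large in terms of $R$ and $G$.

Put $\bar\chi=\max_{g\in U}\chi_g$. On $U$ we have $\xi_g\ge1/\bar\chi$, and off $U$ we have $\chi_g\ge e^D\bar\chi$. Any $m$ or fewer of the equations $\nu_g^Tu=h_g$, $g\in U$, have a solution of norm at most $L(1+R)\bar\chi$. For large $D$, such a solution satisfies
$$\chi_g/2\le h_g-\nu_g^Tu\le2\chi_g\qquad(g\notin U). \tag{17}$$

Suppose first that $|U|\ge m$. Express each $\nu_g$, $g\notin U$, through the vectors indexed by $U$. This changes the weights $\xi_g$ on $U$ by at most $Le^{-D}/\bar\chi$, so (14) has a feasible point supported on $U$. The dual solution of the program restricted to $U$ satisfies (17), and so it is feasible for the full dual. Hence $I\subseteq U$.

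Suppose next that $|U|<m$, and let $u$ solve all the equations on $U$. Replacing $h_g$ by $h_g-\nu_g^Tu$ changes the objective by a constant. Comparing the optimum $z$ with the feasible point $\xi$ and using (17), we get $z_g\le8G/\chi_g$ off $U$. The constraint and linear independence then give $|z_g-\xi_g|\le Le^{-D}/\bar\chi$ on $U$. Hence $z_g>0$ on $U$, and $U\subseteq I$. This proves (16).

Order the entries of $q$ decreasingly, and let $U_i$ index the first $i$. Summation by parts gives
$$q^T(F(q)-t)=\sum_{i=1}^{G-1}(q_{(i)}-q_{(i+1)})\sum_{g\in U_i}(F_g(q)-t_g).$$
With $\epsilon=\min_g\min(t_g,1-t_g)$, we have $\sum_{U_i}t_g\le\min(m,i)-\epsilon$. Choose $R$ and then $D$ large. By (16), the inner sum is at least $\epsilon/2$ whenever the gap $q_{(i)}-q_{(i+1)}$ is at least $D$. Every other term is at least $-GD$.

Thus $q^T(F(q)-t)>0$ on a sufficiently large sphere in the hyperplane of vectors with sum zero. By Brouwer's theorem, $F-t$ has a zero inside that sphere. ∎

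### C. The Construction

Let $\ell$ now be the loss with the last $m$ observations set to zero. Apply Lemma 5 to the limiting law of the $\zeta_j$, and put $\bar\nu_g=\nu_g/(1+\chi_g/\sqrt b)$.

*Step 1: ties.* For each $j\notin S$, solve (14) with an independent $V$ and with
$$h_g=\zeta_{jg}+\chi_g+\chi_g\zeta_{jg}/\sqrt b .$$
Call the results $I_j$ and $u_j$. Let $A\in\mathbb R^{m\times p}$ have columns $a_j=e_1+u_j/\sqrt b$ off $S$ and zero columns on $S$. Then (15) becomes
$$\lambda_g\bar\nu_g^Ta_j\le\lambda_g+\partial_j\ell(\beta^g),\qquad\text{with equality exactly for }g\in I_j. \tag{18}$$
The left side is positive w.h.p., since $\max_j\|u_j\|_2=O_P(\sqrt{\log p})$. The conditional law of $h$ converges in total variation to that in Lemma 5. Hence $J_g=\{j:g\in I_j\}$ has size $(t_g+o_P(1))p$.

*Step 2: a common response.* Adding $(\nu_g^Tu')_g$ to $h$ shifts the dual solution by $u'$ and leaves $I$ unchanged. So, in the limit, the law of $u$ given $g\in I$ has full support. W.h.p. $e_1$ is therefore interior to the convex hull of $\{a_j:j\in J_g\}$. Fix data for which this holds for all $g$. Then $A_{J_g}$ has rank $m$, and there are vectors $\bar\gamma^g$, positive on $J_g$ and zero elsewhere, with $A\bar\gamma^g=e_1$.

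*Step 3: exact optimality.* Let $\gamma=(\gamma^g)_g$ range over a small closed ball around $\bar\gamma$, with the same supports and signs. Let $\check\beta^g$ minimize $f_{\lambda_g}$ subject to $\beta_{S^c}=\eta\gamma^g$. It is continuous in $(\eta,\gamma)$ and tends to $\beta^g$ as $\eta\to0$.

Redefine each $a_j$ by the $m$ equalities in (18), with $\check\beta^g$ in place of $\beta^g$. Call the resulting matrix $A(\eta,\gamma)$. For small $\eta$, the strict inequalities, the positivity and the ranks persist.

Send $\gamma$ to the family of orthogonal projections of $\bar\gamma^g$ onto $\{z\in\mathbb R^{J_g}:A(\eta,\gamma)z=e_1\}$. For small $\eta$, this is a continuous map of the ball into itself, so it has a fixed point. With the matrix $A$ at this fixed point,
$$A\check\beta^g=\eta e_1\qquad\text{and}\qquad\lambda_gA^T\bar\nu_g\in\partial f_{\lambda_g}(\check\beta^g)\qquad\text{for all }g. \tag{19}$$

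*Step 4: the outliers.* Use predictors $MA$ and responses $M\eta e_1$. Take $\eta$ small enough that $f_{\lambda_g}(\check\beta^g)<\min f_{\lambda_g}+1/(2b)$ for all $g$. By Lemma 1, no estimate $\hat\beta^g$ rejects an outlier, and $f_{\lambda_g}(\hat\beta^g)\le f_{\lambda_g}(\check\beta^g)$. By (19), strong convexity and Lemma 1(iii),
$$\tfrac12\|\hat\beta^g-\check\beta^g\|_2^2\le\lambda_g\big|\bar\nu_g^T(A\hat\beta^g-\eta e_1)\big|=O(1/M).$$
For large $M$, the support of $\hat\beta^g$ therefore contains $J_g$. Since $\sum_gt_g=m$, part (a) supplies the matching upper bounds. This proves (b). ∎

## Appendix E: Proofs of Theorems 4 and 5

### A. Theorem 4

Suppose that $m/b$ is below a small constant. By (12), $\hat\beta^g$ does not vanish on $S$ for $g\ge2$. Breakdown therefore requires RBIC to choose $\lambda_1$. By (6) and (12),
$$\frac{\mathrm{RBIC}(\hat\beta^g)-\mathrm{RBIC}(\hat\beta^1)}b=\varkappa\,\frac{\|\hat\beta^g\|_0-\|\hat\beta^1\|_0}p-\Gamma_g+O\Big(\sqrt{\frac mb}\Big)+o_P(1). \tag{20}$$
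If $\varkappa<\Gamma_G$, this is negative for $g=G$ whenever $m/b$ is small enough. This proves (a).

For fixed $m$, choosing $\lambda_1$ requires (20) to be nonnegative for all $g$. Summing over $g$ and using Theorem 3(a) gives $\varkappa m\ge\Gamma-o_P(1)$. This proves the lower bound in (b).

Conversely, let $m=\lceil\Gamma/\varkappa\rceil$. Then $\Gamma/\varkappa<m\le G-1$. There is thus a vector with sum $m$, first entry zero and $g$th entry in $(\Gamma_g/\varkappa,1]$ for $g\ge2$. Moving it slightly toward $(m/G,\dots,m/G)$ gives $t\in(0,1)^G$ with $\varkappa(t_g-t_1)>\Gamma_g$ for all $g\ge2$. With the outliers of Theorem 3(b), RBIC chooses $\lambda_1$ by (20).

The predictors of these outliers vanish on $S$. For $j\in S$, (13) and Lemma 4 give
$$|\partial_j\tilde\ell(\hat\beta^1)|\to2|\beta_{0j}|<\lambda_1 .$$
Hence $\hat\beta^1$ vanishes on $S$. ∎

### B. Theorem 5

An estimate $\beta$ at $\lambda_*$ satisfies
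$$\tilde\ell(\beta)+\lambda_*\|\beta\|_1\le\tilde\ell(\beta_0)+\lambda_*\|\beta_0\|_1\le1+L\varepsilon+o_P(1).$$
Thus $\omega\|w(\beta)\|_1\to0$, and (6) gives $\|\beta-\beta_0\|_2^2\le L\varepsilon+o_P(1)$. Keeping the $k$ largest coefficients at most doubles the distance to $\beta_0$. By (6) and $kC=o(b)$, this candidate has $\mathrm{RBIC}/b\le L\varepsilon+o_P(1)$.

The pruned estimate therefore has $\log\tilde\sigma^2\le L\varepsilon+o_P(1)$. It has at most $N$ nonzero coefficients, so (6) applies with $R=\sqrt{N+k+1}$. Hence $\|\hat\beta-\beta_0\|_2^2\le L\varepsilon+o_P(1)$, and increasing $L$ absorbs the last term. ∎

## References

[1] E. Mozafari-Majd and V. Koivunen, "Two-stage robust and sparse distributed statistical inference for large-scale data," arXiv:2208.08230, 2022.

[2] V. J. Yohai and R. H. Zamar, "High breakdown-point estimates of regression by means of the minimization of an efficient scale," *J. Amer. Statist. Assoc.*, vol. 83, 1988.

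[3] M. Martinez-Camara, M. Muma, A. M. Zoubir, and M. Vetterli, "A new robust and efficient estimator for ill-conditioned linear inverse problems with outliers," in *Proc. IEEE ICASSP*, 2015.

[4] A. Alfons, C. Croux, and S. Gelper, "Sparse least trimmed squares regression for analyzing high-dimensional large data sets," *Ann. Appl. Statist.*, vol. 7, 2013.

[5] E. Smucler and V. J. Yohai, "Robust and sparse estimators for linear regression models," *Comput. Statist. Data Anal.*, vol. 111, 2017.

[6] G. V. Cohen Freue, D. Kepplinger, M. Salibián-Barrera, and E. Smucler, "Robust elastic net estimators for variable selection and identification of proteomic biomarkers," *Ann. Appl. Statist.*, vol. 13, 2019.

[7] E. Mozafari-Majd and V. Koivunen, "The adaptive τ-Lasso: Robustness and oracle properties," arXiv:2304.09310.

[8] H. Zou, T. Hastie, and R. Tibshirani, "On the 'degrees of freedom' of the lasso," *Ann. Statist.*, vol. 35, 2007.

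[9] Y. Fan and C. Y. Tang, "Tuning parameter selection in high dimensional penalized likelihood," *J. Roy. Statist. Soc. B*, vol. 75, 2013.

[10] D. Kepplinger, "Robust variable selection and estimation via adaptive elastic net S-estimators for linear regression," *Comput. Statist. Data Anal.*, vol. 183, 2023.

[11] T. Werner, "Trimming stability selection increases variable selection robustness," arXiv:2111.11818.

[12] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using ℓ₁-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[13] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, vol. 20, 1998.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[15] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," *Ann. Statist.*, vol. 46, 2018.
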